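\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Cx}{\mathcal{C}}
\newcommand{\SW}{\mathrm{SWAP}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\bf Recurrence and complexity in uniform tensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the late-time behavior of a brickwork circuit on a ring of $L$ qudits, built from a single gate repeated in space and time. We show that any entangling gate, followed by almost any pair of one-qudit rotations, gives a circuit with exponentially many rationally independent quasienergies. Its mean recurrence time is doubly exponential in $L$, and at all but a doubly exponentially small fraction of times only exponentially large tensor networks can approximate its evolution operator. Its exact complexity is at least of order $(\log t)/L$ at every time $t$, until this bound is exponentially large. For all entangling qubit gates, for generic gates, and for the qutrit perfect tensor, we also show that the site-averaged tripartite information stays below a negative constant outside an equally rare set of times. This confirms a speculation of Hosur, Qi, Roberts and Yoshida about non-Clifford perfect tensors, for the mean recurrence time and for the first return in the limit of high accuracy. The particular rotation they suggested gives at most a singly exponential recurrence time.
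\end{abstract}

\newpage
\tableofcontents

\section{Introduction}

A chaotic quantum system is expected to keep changing long after it has scrambled. Local information is lost after a time at most polynomial in the number $L$ of degrees of freedom \cite{HP,SS}. The complexity of the evolution should nevertheless go on to become exponential in $L$, and the system should return to its starting point only after a doubly exponential time \cite{BS}. Scrambling can be checked at short times. The other two properties are far beyond the reach of any experiment or simulation, so one would like to deduce them from the first.

Hosur, Qi, Roberts and Yoshida \cite{HQRY} found that no such deduction can hold without qualification. They measured scrambling by the tripartite information $I_3$ of a unitary channel, and they modeled the black hole interior \cite{HM} by a uniform network of perfect tensors, the gates with the most negative $I_3$. Their network scrambles ballistically. However, it is a Clifford circuit, so its recurrence time is at most exponential, and for special sizes it is linear. They speculated that a non-Clifford one-qudit rotation of the tensor would restore a doubly exponential recurrence time, and with it the possibility of exponential complexity. They also asked for a direct link between chaos and the ability to compute.

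In this paper, we will show that a generic rotation works, and that the tensor need not be perfect. Let $G$ be any two-qudit gate with $I_3(G)<0$. Apply one-qudit unitaries $u$ and $v$ to its outputs, place the same rotated gate at every node of the network, and let $U$ be one period of the evolution. For almost every $(u,v)$ and all large $L$,
\be
I_3(G)<0\quad\Longrightarrow\quad \bar t_{\rm rec}\ \ge\ \exp(e^{cL}),\qquad \Cx(U^t)\ \ge\ e^{cL}\ \text{ at typical } t .
\label{eq:main}
\ee
Here $\bar t_{\rm rec}$ is the mean time between returns to the identity, and $\Cx$ is the size of the smallest tensor network of any shape that approximates $U^t$, both at a fixed accuracy. In prime local dimension there is a converse: if $I_3(G)=0$, both quantities are polynomial for every $u,v$. Thus the tripartite information of one tensor decides the generic late-time behavior of the network.

We will add two results to \eqref{eq:main}. The first is a lower bound on the exact complexity that has no exceptional times. The second concerns another question of \cite{HQRY}, whether the network stays scrambled. For a class of gates that includes their qutrit tensor and every entangling qubit gate, the site-averaged $I_3$ is below a negative constant, independent of $L$, at all but a doubly exponentially small fraction of times. We do not prove that $I_3$ reaches its Haar-random value, and we control the \emph{first} return only in the limit of high accuracy.

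Most rigorous work on these time scales uses a large amount of randomness. Complexity growth, saturation and recurrence are understood for circuits whose gates are drawn afresh at every step \cite{Haf,OKHH}. For a fixed Hamiltonian, the mean recurrence time was bounded in \cite{RPA} under a no-resonance assumption, and the first return was bounded from below in \cite{KO} for independent random energy levels. The closest result to ours is due to Lee, Pilatowsky-Cameo and Choi \cite{LPC}. They prove the no-resonance conditions for local Hamiltonians in which all of the extensively many couplings are generic, and they deduce exponential late-time complexity and a doubly exponential mean recurrence time for typical product states. Our passage from frequencies to complexity in \S\ref{sec:typical} follows the same concentration and counting strategy. Their spectral argument does not apply here. Our networks are translation invariant, the interaction is prescribed and cannot be turned down, and the number of parameters does not grow with $L$. For uniform circuits, the earlier results on recurrence that we know of concern exact revivals \cite{HQRY,BP,AVG}.

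The main new step is a solvable limit. Relations among eigenvalues are algebraic, so we may test them at complex $u,v$. In a suitable limit the right-moving qudits become classical letters, and each left-moving qudit is multiplied by the word in $2\times2$ matrices that these letters spell. The eigenvalues of these words lie in exponentially many different quadratic fields, which makes exponentially many of them independent.

The paper is organized as follows. In \S\ref{sec:networks} we state the results and give examples. In \S\ref{sec:freq} we construct the solvable limit. We derive the bounds on complexity and recurrence in \S\ref{sec:complexity} and treat late-time scrambling in \S\ref{sec:scrambled}. Open questions are collected in \S\ref{sec:discussion}. Three algebraic lemmas are proved in the Appendices.

\section{Uniform networks}\label{sec:networks}

Consider a ring of $L=2n$ qudits of dimension $q\ge2$, and put $N=q^L$. Given a unitary $G$ on $\CC^q\otimes\CC^q$ and rotations $u,v\in U(q)$, one period of the network is
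\be
U=S^{-1}U_1S\,U_1,\qquad U_1=\big((v\otimes u)\,G\big)^{\otimes n},
\ee
where $S$ translates by one site to the right. Time $t=1,2,\dots$ counts periods. Logarithms are natural, and implied constants may depend on $q$.

An invertible gate is \emph{entangling} if it is not of the form $g\otimes g'$ or $\SW\,(g\otimes g')$. Equivalently, it maps some product vector to an entangled vector \cite{MM}. As in \cite{HQRY}, we regard a unitary as a state of its inputs and outputs. For an input subsystem $A$ and a division $CD$ of the output, we set
\be
I_3(A:C:D)=I(A:C)+I(A:D)-I(A:CD).
\ee
For a single gate, $A,C,D$ are single legs and we write $I_3(G)$. Every gate with $I_3(G)<0$ is entangling. For prime $q$ the converse follows from the classification of gates with $I_3=0$ in \cite{DHW}.

We call $(u,v)$ \emph{generic} if the $2q^2$ entries of $u$ and $v$ are algebraically independent over the field $\mathbb{Q}(G)$ generated by the entries of $G$. A nonzero polynomial vanishes on a null subset of $U(q)\times U(q)$, so almost every pair is generic.\footnote{If $G$ has algebraic entries, explicit generic pairs are easy to give. Take the Cayley transforms of two Hermitian matrices whose $2q^2$ real parameters are the numbers $e^{\sqrt{\ell}}$ for distinct primes $\ell$. These numbers are algebraically independent by the Lindemann--Weierstrass theorem.} This condition does not involve $L$.

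\subsection{Recurrence time and complexity}

A time $t$ is an \emph{$\epsilon$-return} if $\|U^t-e^{i\theta}\|\le\epsilon$ for some $\theta$, in operator norm. Let $t_{\rm rec}(\epsilon)$ be the first $\epsilon$-return. The \emph{mean recurrence time} $\bar t_{\rm rec}(\epsilon)$ is the reciprocal of the upper density of the $\epsilon$-returns among the positive integers.

By a \emph{tensor network} we mean any collection of complex tensors, contracted along any graph, with $2L$ open legs of dimension $q$. Its \emph{size} is the total number of entries of its tensors. Let $\Cx_\epsilon(U^t)$ be the smallest size of a network whose contraction $M$ obeys $\|M-U^t\|\le\epsilon$. A circuit of $g$ two-qudit gates is a network of size $O(g+L)$, even with ancillas and postselection, so our lower bounds also apply to circuits.

\begin{theorem}\label{thm:one}
There are $c>0$ and $L_0$, depending only on $q$, such that the following holds for every entangling unitary $G$ and every even $L\ge L_0$.
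\begin{enumerate}
\item[(a)] For generic $(u,v)$, the times with $\Cx_{1/2}(U^t)\le e^{cL}$ have upper density at most $\exp(-e^{cL})$. In particular $\bar t_{\rm rec}(1/2)\ge\exp(e^{cL})$.
\item[(b)] For generic $(u,v)$ and every $t\ge1$,
\be
\Cx_0(U^t)\ \ge\ \min\Big(c\,\frac{\log t}{L},\ e^{cL}\Big).
\ee
\item[(c)] For almost every $(u,v)$, we have $t_{\rm rec}(\epsilon)\ge(1/\epsilon)^{e^{cL}}$ for all $\epsilon$ below a threshold that depends on $G,u,v,L$.
\end{enumerate}
\end{theorem}

Any unitary has $\Cx_0\le N^2$, and both of its recurrence times are at most $O(1/\epsilon)^N$ by the pigeonhole principle. The scales in (a) and (c) are therefore optimal up to the value of $c$. Part (b) says that the exact complexity is exponential by a doubly exponential time and remains so forever.

\subsection{Late-time scrambling}

The operator norm is sensitive to small parts of the Hilbert space. To make statements at infinite temperature we need one more condition on the gate. Put
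\be
T=\SW\cdot G ,
\ee
so that the first tensor factor of $T$ follows a right-moving light ray and the second follows a left-moving one. Choose a basis for the input of the first factor and, independently, a basis for its output. Then $T$ is a $q\times q$ array of $q\times q$ blocks. We call the gate \emph{regular} if, for some such choice, block Gaussian elimination gives
\be
T=E_-\,B\,E_+,\qquad B=\sum_{a=0}^{q-1}\ket a\bra a\otimes B_a ,
\label{eq:LU}
\ee
with pivots $B_a$ that are not all proportional. Here $E_-$ and $E_+$ are block lower and upper triangular, with identity blocks on the diagonal. The definition makes sense for any invertible gate. It is a nonempty Zariski open condition, so almost every unitary gate is regular.

We use the normalized inner product $\langle M|M'\rangle=\tr(M^\dagger M')/N$ and its norm $\|\cdot\|_2$. Thus $\ket{U^t}$ is the evolved thermofield double at infinite temperature. For a generalized Pauli operator $P$ we write $P(t)=U^tPU^{-t}$.

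\begin{theorem}\label{thm:two}
There is $\kappa>0$ depending only on $q$, and for every $\delta>0$ there are $c>0$ and $L_0$ depending only on $q$ and $\delta$, with the following property. Let $G$ be a regular unitary, $(u,v)$ generic, and $L\ge L_0$ even. Outside a set of times of upper density at most $\exp(-e^{cL})$:
\begin{enumerate}
\item[(a)] every network $M$ of size at most $e^{cL}$ has $|\langle M|U^t\rangle|\le\delta\,\|M\|_2$;
\item[(b)] some one-site Pauli operator has $\|P(t)-P\|_2\ge\kappa$;
\item[(c)] with $A$ running over input sites, $D$ over output sites, and $C$ the rest of the output,
\be
\frac1{L^2}\sum_{A,D}I_3(A:C:D)\ \le\ -\kappa .
\ee
\end{enumerate}
\end{theorem}

\subsection{Examples}

\subsubsection*{Swap channel}

If $G$ is not entangling, then $U^t$ is a permutation of the sites times one-site unitaries, so $\Cx_0(U^t)=O(L)$. Moreover $U^n=(g\otimes g')^{\otimes n}$ for some $g,g'\in U(q)$. An $\epsilon$-return occurs whenever a common power of the $2q$ eigenvalues of $g$ and $g'$ brings them all within $\epsilon/L$ of one. Both recurrence times are therefore at most $L\cdot O(L/\epsilon)^{2q}$. This is the converse to \eqref{eq:main}.

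\subsubsection*{Perfect tensor}

Let $q$ be prime and $T\ket{i,j}=\ket{\alpha i+\beta j,\ \gamma i+\rho j}$, with arithmetic modulo $q$. This tensor is perfect when $\alpha,\beta,\gamma,\rho$ and $\Delta=\alpha\rho-\beta\gamma$ are all nonzero. The qutrit gate $G\ket{i,j}=\ket{-i-j,\ j-i}$ of \cite{HQRY} is of this form.

On the first factor, use the computational basis at the input and the covectors $\sum_l\omega^{kl}\bra l$ at the output, where $\omega=e^{2\pi i/q}$. The $(k,i)$ block of $T$ is then
\be
\omega^{ki\Delta/\rho}\;Z^{k\beta/\rho}\,X^{\gamma i}\,\Pi,\qquad \Pi\ket j=\ket{\rho j},
\ee
where $X,Z$ are the shift and clock matrices. Up to block diagonal factors on the left and right, $T$ is the Vandermonde matrix $(\omega^{ki\Delta/\rho})$ tensored with the identity. The leading minors of that matrix are nonzero. Hence \eqref{eq:LU} holds with $B_a\propto Z^{a\beta/\rho}X^{\gamma a}\Pi$, and the gate is regular. Both theorems apply.

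\subsubsection*{Rotations about the $Z$ axis}

The example of a non-Clifford rotation offered in \cite{HQRY} was a rotation about the $Z$ axis. This choice fails for every angle. Without rotations, one period of the qutrit network permutes the basis states by an element of $GL_L(\mathbb F_3)$, whose order $t_0$ is less than $3^L$. If $u$ and $v$ are diagonal, $U^{t_0}$ is therefore diagonal, and its entries are monomials of degree $2Lt_0$ in the six diagonal entries of $u$ and $v$. Applying the pigeonhole principle to these six phases gives
\be
t_{\rm rec}(\epsilon),\ \bar t_{\rm rec}(\epsilon)\ \le\ t_0\cdot O(Lt_0/\epsilon)^6=e^{O(L)}\epsilon^{-6}.
\ee
Leaving the Clifford group is thus not sufficient, and some genericity is needed.

\subsubsection*{Qubit gates}

For qubits, regularity is no restriction. For larger $q$, every entangling gate contains an entangling qubit gate. Both facts are proved in Appendix~\ref{app:qubits}.

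\begin{lemma}\label{lem:qubit}
Every invertible entangling gate with $q=2$ is regular.
\end{lemma}

\begin{lemma}\label{lem:restrict}
If $T$ is invertible and entangling, there are linear maps $\iota_1,\iota_2:\CC^2\to\CC^q$ and $\pi_1,\pi_2:\CC^q\to\CC^2$ such that $T'=(\pi_1\otimes\pi_2)\,T\,(\iota_1\otimes\iota_2)$ is invertible and entangling.
\end{lemma}

\section{Independent frequencies}\label{sec:freq}

In this section the entries of $u$ and $v$ are indeterminates. Let $\Lambda_1,\dots,\Lambda_N$ be the eigenvalues of $U$, with multiplicity, in an algebraic closure of $\CC(u,v)$. We call nonzero elements $f_1,\dots,f_m$ of a field containing $\CC$ \emph{independent} if no monomial $\prod f_i^{k_i}$ with integer exponents, not all zero, lies in $\CC$. For large $n$, put
\be
p=1-\frac1q,\qquad k=\Big\lfloor\frac{n-1}5\Big\rfloor,\qquad r=\Big\lfloor\tfrac14\,p^{-k/4}\Big\rfloor=e^{\Theta(L)} .
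\label{eq:r}
\ee

\begin{theorem}\label{thm:freq}
If $G$ is entangling, some $r$ of the $\Lambda_i$ are independent. If $G$ is regular, all but $O(N/\sqrt n)$ of the $\Lambda_i$ can be divided into disjoint independent families, each with at least $r$ members.
\end{theorem}

We will use two standard ways of passing relations from one set of eigenvalues to another.

The first is specialization. The $\Lambda_i$ are integral over $\CC[u,v]$. Any substitution for $u,v$ with values in an algebraically closed extension of $\CC$ therefore extends to the $\Lambda_i$, and it sends them to the eigenvalues of the substituted matrix. Polynomial relations are preserved. In particular, if some of the images are nonzero and independent, so are the corresponding $\Lambda_i$. For a generic numerical pair, the substitution is injective on $\mathbb{Q}(G)[u,v]$, and hence on the integral extension generated by the $\Lambda_i$. The numerical eigenvalues $\lambda_i$ then satisfy exactly the same polynomial relations over $\mathbb Q$ as the $\Lambda_i$.

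The second is taking leading coefficients. If $F\supset\CC$ is algebraically closed, so is the field of Puiseux series in $\eta$ over $F$. The leading coefficient is multiplicative, so series with independent leading coefficients are independent. Also, if a polynomial over $\CC$ vanishes at some nonzero series, then the sum of those of its terms that have lowest order in $\eta$ vanishes at the leading coefficients.

\subsection{Light rays}

Let $\tau$ move the qudit on each odd site two steps to the right and fix the even sites. Then $S\cdot\SW^{\otimes n}=\tau$. For any gate $T$, define
\be
V[T]=\tau\,T^{\otimes n}.
\ee
This is one layer of the network in the frame of the left-movers. Indeed $SU_1=V[(u\otimes v)T]$ and $U=S^{-2}(SU_1)^2$. Since $S^2$ commutes with $SU_1$ and $S^{2n}=1$,
\be
U^n=V[(u\otimes v)T]^{2n}.
\label{eq:UV}
\ee
Conjugating a gate by a tensor product $g\otimes g'$ conjugates $V$, because $(g\otimes g')^{\otimes n}$ commutes with $\tau$.

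The next lemma says that a strong imaginary field replaces a gate by its pivots.

\begin{lemma}\label{lem:pivot}
Split one factor of $\CC^q\otimes\CC^q$ into blocks numbered $j=0,1,\dots$, and let $\Gamma$ act as $\eta^j$ on block $j$. Let $T=E_-BE_+$ be a block Gaussian factorization of an invertible gate for this splitting. Let $w$ be an invertible tensor product of two matrices over $F$ that commutes with $\Gamma$. Then the leading coefficients of the eigenvalues of $V[w\Gamma^2T]$ are the eigenvalues of $V[wB]$, with multiplicity.
\end{lemma}

\begin{proof}
The matrices $E_-'=\Gamma E_-\Gamma^{-1}$ and $E_+'=\Gamma^{-1}E_+\Gamma$ are $1+O(\eta)$. Conjugation by $\Gamma$ turns the gate into $wE_-'B\,\Gamma^2E_+'$. Moving $(E_+')^{\otimes n}$ to the front by a further conjugation, we find that $V[w\Gamma^2T]$ is conjugate to $V_\eta\,\eta^Q$, where
\be
\eta^Q=(\Gamma^2)^{\otimes n},\qquad V_\eta=V_0+O(\eta),\qquad V_0=V[wB].
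\ee
The matrix $V_0$ is invertible and commutes with the diagonal integer matrix $Q$.

Fix an eigenvalue $l$ of $Q$. In the matrix $\nu\eta^l-V_\eta\eta^Q$, divide each column on which $Q=j$ by $\eta^{\min(j,l)}$, and set $\eta=0$. The result is block diagonal. Its blocks are $-V_0$ for $j<l$, $\nu-V_0$ for $j=l$, and $\nu$ for $j>l$. The nonzero roots $\nu$ of its determinant are the leading coefficients of the eigenvalues of order exactly $\eta^l$. These are therefore the eigenvalues of $V_0$ in the sector $Q=l$. Letting $l$ vary accounts for all $N$ eigenvalues.
\end{proof}

\subsection{A solvable limit}\label{sec:limit}

Let $T$ be regular. We apply Lemma~\ref{lem:pivot} twice, first to the right-movers and then to the left-movers.

For the first step, take $u=g\Gamma^2h$ with $\Gamma=\diag(1,\eta,\dots,\eta^{q-1})$, where $g$ and $h$ are the changes of basis for which $(h\otimes1)T(g\otimes1)$ has the form \eqref{eq:LU}. With $w=1\otimes v$, the lemma replaces the gate by $\sum_a\ket a\bra a\otimes vB_a$. The right-movers now carry conserved classical letters.\footnote{Unitary circuits of this controlled form, and the words in the controlled matrices, are studied for a different purpose in \cite{WVA}.}

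For the second step, choose $g',h'\in GL_q(\CC)$ in general position. All leading principal minors of all the matrices $h'B_ag'$ are then nonzero. Write the upper left $2\times2$ block of $h'B_ag'$ as a scalar times $R_a\in SL_2(\CC)$. Two invertible matrices that are not proportional send a general vector to independent vectors, and these remain independent under a general projection to $\CC^2$. The same holds for covectors. Consequently,
\be
\begin{gathered}
(R_a)_{11}\ne0\text{ for all }a,\\
\text{the first columns of the $R_a$ are not all parallel, and neither are the first rows.}
\end{gathered}
\label{eq:R}
\ee
Introduce new variables $x$ and $\eta'$, and take
\be
v=g'\,\diag\big(J,\ \eta'^2,\ \eta'^4,\dots\big)\,h',\qquad J=\begin{pmatrix}x&-1\\1&0\end{pmatrix}.
\ee
Thus in the first step $F$ is the field of Puiseux series in $\eta'$ over $\overline{\CC(x)}$. Now apply Lemma~\ref{lem:pivot} to the second factor, with blocks of sizes $2,1,\dots,1$. The gate becomes $\sum_a\ket a\bra a\otimes\hat B_a$, where $\hat B_a$ is block diagonal. Its first block is a nonzero constant times $JR_a$, and its other blocks are nonzero constants.

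This network is solvable. After $n$ layers the letters $\ba=(a_1,\dots,a_n)$ are back in place, and each left-mover has met each letter once. It has therefore been multiplied by a cyclic rotation of the word $\hat B_{a_1}\cdots\hat B_{a_n}$, and all these rotations are conjugate. Define $\mu_\ba$ by
\be
\mu_\ba+\mu_\ba^{-1}=\phi_\ba(x):=\tr\,\big(JR_{a_1}\cdots JR_{a_n}\big).
\ee
The polynomial $\phi_\ba$ has degree $n$, with leading coefficient $\prod_j(R_{a_j})_{11}$. Up to constant factors, the eigenvalues of the word are $\mu_\ba,\mu_\ba^{-1},1,\dots,1$. Label them by $b=0,1,\dots,q-1$, and choose a label $b_j$ for each left-mover.

Let $\hat\Lambda_i$ be the result of substituting the above $u,v$ into $\Lambda_i$ and taking leading coefficients in $\eta$ and then in $\eta'$. By \eqref{eq:UV}, the indices $i$ can be identified with the pairs $(\ba,\bb)$ so that
\be
\hat\Lambda_{\ba,\bb}^{\,n}=\text{const}\cdot\mu_\ba^{\,2m(\bb)},\qquad m(\bb)=\#\{j:b_j=0\}-\#\{j:b_j=1\}.
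\label{eq:limit}
\ee

\subsection{Eigenvalues of words}\label{sec:words}

Call two words of length $n$ \emph{equivalent} if $\phi_\ba=\pm\phi_{\ba'}$. The following argument, which obtains multiplicative independence from distinct splitting fields, is familiar from the study of length spectra \cite{PR}.

\begin{lemma}\label{lem:quadratic}
The $\mu_\ba$ of pairwise inequivalent words are independent.
\end{lemma}

\begin{proof}
The polynomial $\phi_\ba^2-4$ is not a square $\psi^2$, since $(\phi_\ba-\psi)(\phi_\ba+\psi)=4$ would make $\phi_\ba$ constant. So $\mu_\ba$ generates a quadratic extension of $\CC(x)$, and its conjugate is $\mu_\ba^{-1}$. Both are integral over $\CC[x]$, so $\mu_\ba$ has no zeros or poles over finite $x$. Over $x=\infty$ there are two points. It has a pole of order $n$ at one and a zero of order $n$ at the other.

Suppose that $\mu_\ba$ and $\mu_{\ba'}$ generate the same field. Then one of $\mu_\ba\mu_{\ba'}^{\pm1}$ has no zeros or poles. It is a constant of norm one, hence $\pm1$, and the words are equivalent. Inequivalent words therefore give distinct quadratic fields.

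In the multiplicative group modulo constants, tensored with $\mathbb Q$, each $\mu_\ba$ is a nonzero vector. The Galois group acts on it by the sign character of its quadratic field. Eigenvectors with distinct characters are linearly independent.
\end{proof}

Different words can be equivalent for reasons other than cyclic symmetry \cite{Hor}. However, every class is an exponentially small fraction of the whole. We prove this in Appendix~\ref{app:words}.

\begin{lemma}\label{lem:words}
Under \eqref{eq:R}, every equivalence class contains at most $4p^{k/4}q^n$ words.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:freq}]
Let $G$ be regular, and let $K$ be the size of the largest class. List the words class by class and deal them cyclically into $K$ piles. Each pile contains at most one word from each class, and at least $\lfloor q^n/K\rfloor\ge r$ words. For each pile and each $\bb$ with $m(\bb)\ne0$, the corresponding eigenvalues are independent, by \eqref{eq:limit} and Lemma~\ref{lem:quadratic}. The fraction of $\bb$ with $m(\bb)=0$ is the return probability of a one-dimensional random walk, which is $O(n^{-1/2})$.

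This argument did not use unitarity. If $G$ is merely entangling, use Lemma~\ref{lem:restrict} and substitute $u=\iota_1u'\pi_1$ and $v=\iota_2v'\pi_2$, with $u',v'$ of size $2\times2$. The nonzero eigenvalues of $V[(u\otimes v)T]$ become those of $V[(u'\otimes v')T']$. The gate $T'$ is regular by Lemma~\ref{lem:qubit}, and the number $r$ for qubits is at least as large as in \eqref{eq:r}.
\end{proof}

Taking $\bb=(0,\dots,0)$ gives a more precise statement, which we will need in \S\ref{sec:every}. For every entangling gate there are $r$ eigenvalues with
\be
\hat\Lambda_i=\text{const}\cdot\mu_i^2,\qquad i=1,\dots,r,
\label{eq:top}
\ee
where the constants are nonzero and the $\mu_i$ belong to inequivalent words.

\section{Independent frequencies imply complexity}\label{sec:complexity}

We now return to unitary rotations and prove the three parts of Theorem~\ref{thm:one}.

\subsection{Typical times}\label{sec:typical}

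Fix a generic pair and an orthonormal eigenbasis $U\ket i=\lambda_i\ket i$. The points $(\lambda_1^t,\dots,\lambda_N^t)$ are equidistributed in their closure $H$, which is a compact group. The upper density of the times spent in a closed subset of $H$ is thus at most its Haar measure. For $z\in H$, write $U_z=\sum_iz_i\ket i\bra i$.

Within an independent family, every nontrivial monomial in the $z_i$ is a nontrivial character of $H$ and has mean zero. These $z_i$ are therefore independent uniform phases. Let $\mathcal I$ be a union of disjoint independent families, each with at least $r$ members, and let $\mathbb E_i$ denote the average over $i\in\mathcal I$.

\begin{lemma}\label{lem:count}
For $0<\delta<1$ there is $c_1=c_1(q,\delta)>0$ such that, for large $L$, the following holds outside a closed subset of $H$ of measure at most $e^{-c_1r}$. Every network $M$ of size at most $c_1r/L$ with $\mathbb E_i|M_{ii}|^2\le4$ satisfies $|\mathbb E_i\,\overline{M_{ii}}\,z_i|<\delta$.
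\end{lemma}

\begin{proof}
Put $K=12/\delta$, and first fix numbers $|w_i|\le K$. By Hoeffding's lemma, the average $Y$ of $\operatorname{Re}\bar w_iz_i$ over one family obeys $\int e^{\beta Y}dz\le e^{\beta^2K^2/2r}$ for real $\beta$. By convexity the average over all of $\mathcal I$ obeys the same bound, however the families are correlated. Treating the imaginary part in the same way, we get
\be
\Pr_z\Big(|\mathbb E_i\,\bar w_iz_i|\ge\delta/3\Big)\le4\exp\Big(-\frac{r\delta^2}{36K^2}\Big).
\label{eq:hoeffding}
\ee

Given $M$, set $w_i=0$ if $|M_{ii}|>K$. Otherwise obtain $w_i$ by rounding the real and imaginary parts of $M_{ii}$ toward zero, to multiples of $\delta/5$. Then
\be
\mathbb E_i|M_{ii}-w_i|\le4/K+\sqrt2\,\delta/5<2\delta/3 .
\ee

It remains to count the vectors $w$ that come from networks of size at most $s$, where $L\le s\le N$. After legs of dimension one are discarded, such a network has at most $s$ tensors and $s$ legs, so there are $s^{O(s)}$ shapes. For each shape, $w$ is determined by the signs of $O(N/\delta^2)$ real polynomials, of degree at most $2s$, in at most $2s$ real variables. We use Warren's bound \cite{Warren,PoR}: $m$ real polynomials of degree at most $d$ in $l$ variables have at most $O(md)^l$ patterns of signs $+,0,-$. This leaves $e^{O(sL)}$ vectors $w$. A union bound in \eqref{eq:hoeffding} with $s=c_1r/L$ finishes the proof.
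\end{proof}

To prove Theorem~\ref{thm:one}(a), let $\mathcal I$ be a single family and take $\delta=1/2$. If $\|M-U_z\|\le1/2$, then $|M_{ii}|\le3/2$ and $\operatorname{Re}\overline{M_{ii}}z_i\ge1/2$ for every $i$. So either $M$ has size greater than $c_1r/L$, or $z$ lies in the exceptional set. The bound on $\bar t_{\rm rec}$ follows because a multiple of the identity is a network of size $q^2L$.

\subsection{Every time}\label{sec:every}

A density argument says nothing about any particular time. To remove the exceptions, we first show that the eigenvalues of a small network satisfy a polynomial equation of controlled degree. This method goes back to Strassen \cite{Str}; see \cite{JW} for related lower bounds on quantum circuits. We then show that high powers of our eigenvalues cannot satisfy such an equation.

Suppose that $U^t$ is exactly a network of size $s$. If $2s>r$ there is nothing to prove, so assume $m:=2s\le r$. Keep the shape of the network and treat its entries $y=(y_1,\dots,y_s)$ as variables. Let $\chi_y$ be the characteristic polynomial of its contraction. The coefficient of $X^{N-j}$ in $\chi_y(X)$ is an integer polynomial in $y$ of degree at most $sj$.

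Consider the $d^m$ monomials in $X_1,\dots,X_m$ of degree less than $d$ in each variable, and reduce them modulo $\chi_y(X_1),\dots,\chi_y(X_m)$. Each remainder is a combination of $N^m$ monomials, with coefficients of degree at most $smd$ in $y$. The remainders lie in a rational vector space of dimension at most $N^m(smd+1)^s$. For $d=3s^2N^2$, this is less than $d^m$. Hence there is a nonzero rational polynomial $\Phi(X_1,\dots,X_m)$, with at most $d^m$ terms, that vanishes on any $m$ eigenvalues of any network of this shape. In particular,
\be
\Phi(\lambda_1^t,\dots,\lambda_m^t)=0,
\ee
where we use the first $m$ eigenvalues in \eqref{eq:top}.

By genericity the same relation holds for the $\Lambda_i$. Passing to the solvable limit gives a nontrivial vanishing sum
\be
\sum_{\mathbf j}c_{\mathbf j}\,\big(\mu_1^{2j_1}\cdots\mu_m^{2j_m}\big)^t=0,\qquad c_{\mathbf j}\in\CC,
\label{eq:vanishing}
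\ee
with at most $d^m$ terms. We now use the following consequence of the theorem of Brownawell and Masser \cite{BM} and Voloch \cite{Vol}.

\begin{quote}
Let $f_1+\dots+f_l=0$ be a sum of nonzero meromorphic functions on a compact Riemann surface of genus $g$, with no vanishing proper subsum. If all their zeros and poles lie in a finite set $\Sigma$, then every ratio $f_i/f_j$ has degree at most $l^2(2g+|\Sigma|)$.
\end{quote}

The surface with function field $\CC(x)(\mu_1,\dots,\mu_m)$ covers the $x$-sphere with at most $2^m$ sheets. It is branched only over the zeros of the $m$ polynomials $\phi^2-4$, of which there are at most $2nm$. Let $\Sigma$ be the set of points over infinity. The Riemann--Hurwitz formula gives $2g+|\Sigma|\le2nm\,2^m$.

Take a minimal vanishing subsum of the nonzero terms in \eqref{eq:vanishing}. By Lemma~\ref{lem:quadratic}, the ratio of two of its terms is the $t$th power of a nonconstant function, so it has degree at least $t$. Therefore
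\be
t\ \le\ d^{2m}\cdot2nm\,2^m=e^{O(sL)},
\ee
where we used $s\le r\le N$. This proves Theorem~\ref{thm:one}(b).

\subsection{The first return}

We use a theorem of Kleinbock and Margulis \cite{KM}. Let $\theta_1,\dots,\theta_l$ be real analytic functions on a connected open subset of Euclidean space, with $1,\theta_1,\dots,\theta_l$ linearly independent over $\mathbb R$. Then at almost every point, and for any $\gamma>1/l$,
\be
\max_i\ \operatorname{dist}(t\theta_i,\mathbb Z)\ge t^{-\gamma}\quad\text{for all but finitely many integers }t\ge1 .
\label{eq:KM}
\ee

Outside a null set, $U(q)\times U(q)$ is covered by countably many charts on which the $\Lambda_i$ are represented by analytic functions. For an independent family, write $\Lambda_i/\Lambda_r=e^{2\pi i\theta_i}$ for $i<r$. Suppose that a nontrivial real combination $\sum c_i\theta_i$ is constant on a chart. By analytic continuation, $\sum c_i\,d\log(\Lambda_i/\Lambda_r)$ vanishes on a smooth projective model of the field $\CC(u,v)(\Lambda_1,\dots,\Lambda_N)$. Taking residues, we find a real linear relation among the divisors of the $\Lambda_i/\Lambda_r$. Divisors have integer coefficients, so there is also an integer relation. The corresponding monomial has no zeros or poles and is constant, which contradicts independence.

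Thus \eqref{eq:KM} applies with $l=r-1$ and $\gamma=2/(r-1)$. At an $\epsilon$-return, $\operatorname{dist}(t\theta_i,\mathbb Z)\le\epsilon$ for all $i$. For a generic pair no power of $U$ is a scalar, so the finitely many exceptions in \eqref{eq:KM} are not $\epsilon$-returns once $\epsilon$ is small. Hence $t_{\rm rec}(\epsilon)\ge\epsilon^{-(r-1)/2}$, which proves Theorem~\ref{thm:one}(c).

\section{The network stays scrambled}\label{sec:scrambled}

In this section $G$ is regular, and we prove Theorem~\ref{thm:two}. Each part follows from the one before it.

\subsubsection*{The thermofield double}

Let $\mathcal I$ be the union of all the families in Theorem~\ref{thm:freq}, and normalize $\|M\|_2=1$. For large $L$ we have $\mathbb E_i|M_{ii}|^2\le N/|\mathcal I|\le4$. By the Cauchy--Schwarz inequality, the levels outside $\mathcal I$ contribute $O(n^{-1/4})$ to $\langle M|U_z\rangle$. Lemma~\ref{lem:count}, with $\delta/2$ in place of $\delta$, gives part (a).

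For the rest of the section we use this result with $\delta=1/2$. Let $c_0$ be the resulting constant and $\mathcal B\subset H$ the closed exceptional set, of measure at most $\exp(-e^{c_0L})$.

\subsubsection*{Local operators rarely return}

The \emph{weight} of a Pauli string is the number of sites on which it acts nontrivially. The number of strings of weight at most $\alpha L$ is at most $e^{h(\alpha)L}$, where $h(\alpha)\to0$ as $\alpha\to0$. The squared Pauli coefficients of a unitary form a probability distribution on strings. Write $P(z)=U_zPU_z^\dagger$, and choose $\epsilon>0$ with $3h(2\epsilon^2)\le c_0$. We claim that, for large $L$,
\be
\|P(z)-P\|_2\le\epsilon\ \text{ for all one-site Pauli operators }P\quad\Longrightarrow\quad z\in\mathcal B .
\label{eq:local}
\ee

Averaging $PU_zP^\dagger$ over the Pauli operators on one site deletes the strings of $U_z$ that are nontrivial there. Since $\|U_z-PU_zP^\dagger\|_2=\|P(z)-P\|_2$, those strings have total probability at most $\epsilon^2$. The mean weight of $U_z$ is then at most $\epsilon^2L$. Let $M$ be its truncation to weight at most $2\epsilon^2L$. By Markov's inequality,
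\be
\langle M|U_z\rangle/\|M\|_2=\|M\|_2\ge1/\sqrt2 .
\ee
A sum of $l$ strings is a matrix product operator of size at most $q^2l^2L$, so $M$ has size at most $e^{c_0L}$. This proves \eqref{eq:local}, and with it part (b).

\subsubsection*{Local operators stay large}

If local operators often had low weight, they would often be confined to a small space, and they would have to return too often. To make this precise, let $\mathcal P$ be the list of the $2q^2$ one-site Pauli operators on sites $1$ and $2$. Choose $\alpha>0$ with $2h(\alpha)\le c_0$. Let $\mathcal W$ be the span of the strings of weight at most $\alpha L$. Let $\mathcal B'$ be the closed set of $z$ for which $P(z)$ is within $\epsilon/4$ of $\mathcal W$ for every $P\in\mathcal P$.

The unit ball of $\mathcal W$ has an $\epsilon/4$-net with at most $(12/\epsilon)^{2\dim\mathcal W}$ points. Assign to each $z\in\mathcal B'$ a list of net points, one within $\epsilon/2$ of each $P(z)$. If $z$ and $z'$ receive the same list, then
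\be
\|P(z/z')-P\|_2=\|P(z)-P(z')\|_2\le\epsilon\qquad\text{for all }P\in\mathcal P .
\ee
Every $U_z$ commutes with translation by two sites, so this holds for all one-site Pauli operators, and $z/z'\in\mathcal B$ by \eqref{eq:local}. The points with a given list thus lie in one translate of $\mathcal B$. For large $L$, the measure of $\mathcal B'$ is at most
\be
(12/\epsilon)^{4q^2e^{c_0L/2}}\exp(-e^{c_0L})\le\exp\big(-\tfrac12e^{c_0L}\big).
\ee
At every time outside $\mathcal B'$, some $P\in\mathcal P$ has evolved to an operator of mean weight at least $\alpha\epsilon^2L/16$.

\subsubsection*{Tripartite information}

For an input site $A$ and an output site $D$, consider the averaged out-of-time-order correlator
\be
\mathcal F_{AD}=\frac1{q^4}\sum_{P\text{ on }A}\ \sum_{Q\text{ on }D}\ \frac1N\tr\big\{P(t)^\dagger Q^\dagger P(t)\,Q\big\}.
\ee
This is the probability, averaged over $P$, that a string of $P(t)$ is trivial on $D$. Outside $\mathcal B'$, its average over $A$ and $D$ is therefore at most $1-\kappa'$, where $\kappa'=\alpha\epsilon^2/32q^2$.

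The central identity of \cite{HQRY} reads $\tr\rho_{AC}^2=q^{2-L}\mathcal F_{AD}$ in this setting, and it implies $I(A:C)\le2\log q+\log\mathcal F_{AD}$. Unitarity gives $I(A:CD)=2\log q$. The output sites are in a product state, so strong subadditivity gives $\sum_DI(A:D)\le2\log q$. Using the concavity of the logarithm, we obtain
\be
\frac1{L^2}\sum_{A,D}I_3(A:C:D)\ \le\ \log(1-\kappa')+\frac{2\log q}L\ \le\ -\frac{\kappa'}2
\ee
for large $L$. This proves part (c), with $\kappa=\min(\epsilon,\kappa'/2)$.

\section{Discussion}\label{sec:discussion}

An entangling gate is universal when it can be combined with arbitrary one-qudit gates, chosen separately at each place and time \cite{Bry}. We have shown that no such control is needed to reach exponential complexity. It is enough to choose two generic rotations once and wait. In this sense the short recurrences of the Clifford network in \cite{HQRY} are an effect of fine tuning, although the fine-tuned set is larger than the Clifford group, since it contains all rotations about the $Z$ axis.

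Several questions remain. The first is the first return at fixed accuracy. Our results allow an isolated early return, and excluding it would require quantitative control of near resonances. The second is the rate of growth. The bound in Theorem~\ref{thm:one}(b) is logarithmic and concerns exact implementations, whereas the growth is expected to be linear and robust \cite{BS}. For explicit dynamics, strong robust bounds at exponential times are tied to open separations between complexity classes \cite{Aar}.

Finally, we have not shown that different families of eigenvalues are independent of one another, and the constants $c$ and $\kappa$ are far from optimal. A natural next step is to determine all the relations among the $N$ eigenvalues. For perfect tensors, this could be a route to showing that $I_3$ approaches its Haar-random value.

\appendix

\section{Traces of random words}\label{app:words}

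Here we prove Lemma~\ref{lem:words}. That random matrix products avoid subvarieties is a well-studied phenomenon; see, e.g., \cite{Aoun}. We need a bound that is uniform in the subvariety, and we give a direct contraction argument.

The letters are independent and uniform. On $\CC(x)$ we use the absolute value $|f|=2^{\deg f}$, which obeys $|f+g|\le\max(|f|,|g|)$. The norm of a vector or matrix is that of its largest entry.

\subsubsection*{Directions}

For $|\xi|<1$, the vector $y=R_a(1,\xi)^T$ has $|y_1|=1$ and $|y_2|\le1$, by \eqref{eq:R}. Hence $Jy$ is a scalar of absolute value $2$ times $(1,f_a(\xi))^T$, where
\be
f_a(\xi)=\frac{y_1}{xy_1-y_2},\qquad |f_a(\xi)|=\frac12 .
\ee
With $y'=R_{a'}(1,\xi')^T$ we have $|f_a(\xi)-f_{a'}(\xi')|=|\det(y,y')|/4$. Therefore, for $|\xi|,|\xi'|<1$,
\be
|f_a(\xi)-f_{a'}(\xi')|=\begin{cases}|\xi-\xi'|/4&\text{if }a=a',\\ 1/4&\text{if the first columns of $R_a,R_{a'}$ are not parallel.}\end{cases}
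\label{eq:contract}
\ee

Consider $W=JR_{a_1}J\cdots JR_{a_m}J$. We have $|W_{11}|=2^{m+1}$, and the first column of $W$ is proportional to $(1,\xi)^T$ with $\xi=f_{a_1}\circ\dots\circ f_{a_m}(1/x)$. We claim that for $m\ge k$ and any $\xi_0\in\CC(x)$,
\be
\Pr\big(|\xi-\xi_0|<4^{-k}\big)\le p^k .
\label{eq:ball}
\ee
Take two words in this event that agree in their first $j-1$ letters, where $j\le k$. Their $j$th letters must have parallel first columns, since otherwise their values of $\xi$ would be at distance $4^{-j}$ by \eqref{eq:contract}. So at most $q-1$ letters are allowed at each of the first $k$ steps, which proves \eqref{eq:ball}.

It follows that for any nonzero $y=(y_1,y_2)$,
\be
\Pr\big(|y_1+y_2\xi|<4^{-k}|y|\big)\le p^k .
\label{eq:linear}
\ee
Indeed, the event is empty if $|y_1|\ge|y_2|$, and otherwise it is the event in \eqref{eq:ball} with $\xi_0=-y_1/y_2$.

Since $J^T$ is the conjugate of $J$ by $\diag(1,-1)$, the same statements hold for the direction $(1,\zeta)$ of the first row of $W$, with the word read backward.

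\subsubsection*{Hyperplanes}

Now take $m=4k$. We claim that for any nonzero matrix $Q$ over $\CC(x)$,
\be
\Pr\big(\tr QW=0\big)\le2p^k .
\label{eq:hyperplane}
\ee
Because $\det W=1$,
\be
\frac W{W_{11}}=\begin{pmatrix}1\\ \xi\end{pmatrix}\begin{pmatrix}1&\zeta\end{pmatrix}+\begin{pmatrix}0&0\\0&W_{11}^{-2}\end{pmatrix}.
\ee
Let $\xi'$ be computed from the first $2k$ letters alone and $\zeta'$ from the last $2k$. They are independent, and by \eqref{eq:contract} they differ from $\xi$ and $\zeta$ by less than $4^{-2k}$. So $\tr QW=0$ implies
\be
\big|(1,\zeta')\,Q\,(1,\xi')^T\big|<4^{-2k}|Q| .
\ee
Put $y=Q(1,\xi')^T$. Applying \eqref{eq:linear} to the largest row of $Q$, we have $|y|\ge4^{-k}|Q|$ except with probability $p^k$. Given such a $y$, we have $|(1,\zeta')y|\ge4^{-k}|y|$ except with probability $p^k$. This proves \eqref{eq:hyperplane}.

\subsubsection*{Traces}

Write $\phi_\ba=\tr WW'$, with $W$ as above and $W'=R_{a_{m+1}}JR_{a_{m+2}}\cdots JR_{a_n}$. The two factors are independent. Given $a_{m+1}$, the matrix $W'$ determines $JR_{a_{m+2}}\cdots JR_{a_n}J$, which has $n-4k-1\ge k$ letters. By \eqref{eq:ball}, $W'$ takes any particular value with probability at most $p^k$.

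Fix a polynomial $\phi$, and let $W_1,\dots,W_4$ be independent copies of $W$. By Jensen's inequality,
\be
\Pr(\tr WW'=\phi)^4\le\Pr\big(\tr W_iW'=\phi\text{ for }i=1,\dots,4\big).
\ee
By \eqref{eq:hyperplane}, each of $W_2,W_3,W_4$ lies in the span of its predecessors with probability at most $2p^k$. If none does, the $W_i$ form a basis of the $2\times2$ matrices, and the four equations determine $W'$. The right side is thus at most $7p^k$. Allowing for both signs of $\phi$, a class has probability at most $2(7p^k)^{1/4}\le4p^{k/4}$.\qed

\section{Reduction to qubits}\label{app:qubits}

Note that $T=\SW\cdot G$ is entangling exactly when $G$ is.

\subsubsection*{Proof of Lemma~\ref{lem:qubit}}

For a vector $\alpha$ and a covector $\beta$, let $T(\beta,\alpha)=(\beta\otimes1)\,T\,(\alpha\otimes1)$. This is the first block of $T$ in any bases that begin with $\alpha$ and $\beta$.

Suppose that this block is always singular. For fixed $\alpha\ne0$, the $T(\beta,\alpha)$ then form a linear space of $2\times2$ matrices of rank at most one. They therefore have a common kernel vector, or their images lie in a common line. The first case contradicts the invertibility of $T$. In the second, $T(\alpha\otimes\psi)$ is a product vector for every $\psi$. Since $\alpha$ was arbitrary, $T$ would not be entangling. So for general $\alpha,\beta$ the factorization \eqref{eq:LU} exists, with $B_0=T(\beta,\alpha)$.

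The second pivot $B_1$ is the inverse of the lower right block of $T^{-1}$, so it is proportional to the adjugate of that block. Let $\Omega$ be a nonzero antisymmetric $2\times2$ matrix, and define
\be
\tilde T=(\Omega\otimes\Omega)^{-1}\,(T^{-1})^T\,(\Omega\otimes\Omega).
\ee
The adjugate of a $2\times2$ matrix $Y$ is $\Omega^{-1}Y^T\Omega$, so in the standard bases $B_1$ is proportional to the first block of $\tilde T$. The map $T\mapsto\tilde T$ is multiplicative and fixes $g\otimes1$ for $g\in SL_2$. Hence $B_1\propto\tilde T(\beta,\alpha)$ in all bases.

If $T$ is not regular, then $\tilde T(\beta,\alpha)=f(\beta,\alpha)\,T(\beta,\alpha)$ for a rational function $f$ of degree zero in each argument. Suppose that $f$ is not constant. Its reduced denominator is then a nonconstant common factor of the four bilinear entries of $T(\beta,\alpha)$. A factor linear in $\alpha$ alone or in $\beta$ alone would make $T$ singular, and a bilinear factor would make $T$ a tensor product. So $f$ is constant, and $T^T(\Omega\otimes\Omega)T\propto\Omega\otimes\Omega$. The null vectors of the quadratic form $\Omega\otimes\Omega$ are exactly the product vectors. Thus $T$ preserves product vectors and is not entangling.\qed

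\subsubsection*{Proof of Lemma~\ref{lem:restrict}}

We may assume $q\ge3$. It suffices to show that each required property holds on a nonempty Zariski open set of maps $\iota_1,\iota_2,\pi_1,\pi_2$.

There are two ways to regroup the legs of a gate into two pairs, each containing one input and one output. An invertible gate is entangling exactly when both of the resulting matrices have rank at least two. A nonzero $2\times2$ minor involves at most two basis vectors on each leg, so it survives in some restriction. Both rank conditions therefore hold for a general restriction.

For invertibility, regard vectors $\psi\in\CC^q\otimes\CC^q$ as $q\times q$ matrices, and let $Z_j$ be the variety of matrices of rank at most $j$. Since $T$ is entangling, $T(Z_1)\not\subset Z_1$. Also $T(Z_2)\not\subset Z_2$, since otherwise $T$ would be an automorphism of $Z_2$ and would preserve its singular locus $Z_1$.

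Let $\mathcal X$ be the variety of triples $(A_1,A_2,[\psi])$, where $A_1,A_2\subset\CC^q$ are planes and $0\ne\psi\in A_1\otimes A_2$. It is a $\mathbb P^3$-bundle over the pairs of planes, irreducible of dimension $4q-5$. The locus where $T\psi$ has rank at most two has codimension at least one. The locus where $T\psi$ has rank one has codimension at least two, as we see by considering two cases. If $\psi$ has rank two, it determines the planes, and $[\psi]$ ranges over a set of dimension at most $2q-2\le4q-7$. The triples in which $\psi$ has rank one form an irreducible hypersurface, on which $T\psi\in Z_1$ is a proper closed condition.

Now fix $\psi$ with $T\psi$ of rank $\rho$, and consider the equation $\pi_1(T\psi)\pi_2^T=0$. Requiring $\pi_1(T\psi)$ to have rank $j$ imposes $(2-j)(\rho-j)$ conditions on $\pi_1$, and the equation then imposes $2j$ conditions on $\pi_2$. Minimizing over $j$, the solutions have codimension $2$ for $\rho=1$, codimension $3$ for $\rho=2$, and codimension $4$ for $\rho\ge3$.

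In total, the solutions have codimension at least four in $\mathcal X\times\{(\pi_1,\pi_2)\}$. Forgetting $[\psi]$ removes only three dimensions. So for general $A_1,A_2,\pi_1,\pi_2$ there is no solution, and the restriction is invertible.\qed

\end{document}
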